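# Trimmed Ensemble++: Oracle-Efficient Exploration for Any Finite Reward Class with I.I.D. Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble++ explores by acting greedily on random linear combinations of a few ensemble heads. Its guarantee covers linear rewards, and its benchmark is Thompson sampling, which can have linear regret on easily learned nonlinear classes. We show that a small ensemble can instead compete with the minimax-optimal agent.

Consider any finite class $\mathcal F$ of $[0,1]$-valued reward functions containing the true one, with sub-Gaussian noise and i.i.d. action sets of size at most $K$. Let $R^\star(n)$ be the $n$-round minimax regret under Gaussian noise for agents that know the distribution of the action sets. Our agent, Trimmed Ensemble++, knows neither that distribution nor $R^\star$, and has expected regret
$$\operatorname{polylog}(KT)\,\Big(N R^\star(\lceil T/N\rceil)+\sqrt{NT}\Big),\qquad N=\log(|\mathcal F|T).$$
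It uses $O(\log^3T)$ heads. Each round takes two argmax calls and $\operatorname{polylog}(KT)$ calls to an oracle that samples a posterior restricted by optimal value. When hypotheses are represented by $D$ coefficients, all other computation takes $D\operatorname{polylog}(KT)$ operations per round. The main tool is a contraction inequality for Gaussian maxima, which takes the place of the elliptical potential lemma.

## 1 Introduction

A scalable agent must gather useful information while keeping the cost of each decision small. Ensemble sampling (Lu & Van Roy, 2017) pursues this goal by maintaining several models and following a random one. Ensemble++ (Li et al., 2024) follows a random linear combination of them. In $d$-dimensional linear bandits, it matches the regret of Thompson sampling (TS) up to logarithms, using $O(d\log T)$ heads and $O(d^3\log T)$ operations per step.

The motivation for Ensemble++ is nonlinear, and its authors argue that linear combinations supply a richer set of hypotheses. Three obstacles stand between that argument and a general theory.

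- **The benchmark.** TS never selects an action known to be suboptimal, however informative it is. Approximating TS therefore cannot suffice for general classes.
- **The planning problem.** Information-directed sampling (Russo & Van Roy, 2018) and Estimation-to-Decisions (Foster et al., 2021; 2023) handle general classes. However, they optimize information measures or solve min–max programs, which can be hard even when greedy action selection is easy.
- **The analysis.** Bounds on ensemble size rely on a Gram matrix that grows in only $d$ directions. A general class need not have such a matrix of useful size.

We address these obstacles for finite realizable classes and i.i.d. action sets, given an argmax oracle and a restricted posterior sampler.

**Our contributions are:**

1. **Algorithm design.** Trimmed Ensemble++ compresses a buffer of sampled hypotheses into $O(\log^3T)$ heads. It plays their random combinations and then discards hypotheses that are outliers on the actions just played. Its only numerical inputs are $T$, $K$ and $\log|\mathcal F|$.
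2. **Regret analysis.** Theorem 1 compares the agent with the minimax regret of the actual class and context distribution. Up to an additive term of order $\sqrt{NT}$ and logarithmic factors, the loss is a factor of at most $N$. No eluder dimension, information ratio or growth condition on $R^\star$ is assumed.
3. **Scalability.** Outside the oracles, per-step computation is linear in the size of one model, up to logarithms. This rests on two facts: polylogarithmically many trimming steps suffice to make progress (Lemma 1), and $O(\log^3T)$ heads separate hypotheses almost as well as $T$ independent Gaussian draws (Lemma 2).

**Organization of the Paper** Sections 2 and 3 give the setting and explain the obstacles. Section 4 presents the method, and Section 5 states the guarantees. Section 6 concludes. Appendix A reviews related work, and Appendices B–E contain the proofs.

## 2 Background

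**Sequential Decision Making** In round $t$, the agent sees an action set $\mathcal A_t$, selects $A_t\in\mathcal A_t$, and observes $Y_t=f^*(A_t)+\varepsilon_t$. Contexts are encoded in the actions. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{\mathcal A_t}f^*-f^*(A_t)\Big).$$

**Assumption 1.** *The class $\mathcal F$ is finite, its functions take values in $[0,1]$, and $f^*\in\mathcal F$. The sets $\mathcal A_t$ are i.i.d. from an unknown distribution $\mathcal D$ and have at most $K$ elements. Given the past, $\mathcal A_t$ and $A_t$, the noise is centered and 1-sub-Gaussian, with a law depending only on $A_t$.*

A fixed action set is a special case. We write $V(f)=\mathbb E_{\mathcal A\sim\mathcal D}\max_{\mathcal A}f$ for the optimal value of a hypothesis.

**Minimax Benchmark** Define
$$R^\star(n)=\inf_{\text{agents}}\ \max_{f\in\mathcal F}\ \mathbb E_f R(n),$$
where the noise is $\mathcal N(0,1)$. These agents know $\mathcal F$, $\mathcal D$ and $n$, and have unlimited computation. The function $R^\star$ is nondecreasing.

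**Oracles** The *argmax oracle* maximizes a linear combination of hypotheses over an action set, breaking ties in a fixed order. The *sampler* draws from
$$\rho(f)\ \propto\ \mathbf 1\{u-\eta<\widehat V(f)\le u\}\,\exp\Big(-\tfrac18\sum_{(a,y)}(y-f(a))^2\Big),\tag{1}$$
or reports that the indicator vanishes on all of $\mathcal F$. Here $\widehat V(f)$ averages $\max_{\mathcal A}f$ over a given list of action sets, and the sum runs over a given dataset. Thus (1) is a Gaussian-likelihood posterior restricted to a band of optimal values. We count oracle calls and do not bound their internal cost.

## 3 Informative Actions and Masking

**Selecting Members Is Not Enough** The following example adapts the revealing-action construction of Russo & Van Roy (2018).

**Proposition 1.** *For every $T\ge2$, there are a fixed action set and a class, both of size $O(T)$, such that:*

1. *$R^\star(T)=O(\sqrt T\log^2T)$.*
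2. *Every agent that always maximizes a convex combination of hypotheses has worst-case expected regret at least $T/4$.*
3. *Under the uniform prior, every action distribution has information ratio at least $\sqrt T/16$. The ratio is squared expected regret divided by the average posterior variance of the mean reward.*

Part 2 covers TS with any prior on the class. Part 3 shows that bounds of the form $\sqrt{\text{worst-case ratio}\times T\log|\mathcal F|}$ are at best of order $T^{3/4}$ here. Theorem 1 gives $\tilde O(\sqrt T)$.

**Masking** Combinations with large signed weights can select actions that every hypothesis considers poor, provided the hypotheses disagree about them. This creates a second difficulty. A small group of unusual hypotheses can dominate the disagreement and draw all exploration toward itself. Refuting that group teaches little, and another group may be hidden behind it.

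Removing one group at a time could require polynomially many rebuilds of the ensemble. We show that polylogarithmically many suffice if each rebuild removes all the outliers exposed by a batch of random combinations.

## 4 Methods

**Key Design Principles** The heads sketch the disagreement in a buffer of hypotheses. Trimming removes disagreement that has already been tested. A budget on observed reward shortfall limits the cost of each batch, and it is doubled when exploration stalls.

**Parameters** Set
$$\ell=\log T,\qquad L=4\log(20KT^2),\qquad N=\log(|\mathcal F|T),$$
$$r_0=6000L^2,\qquad J=\lceil2000L^2\ell\rceil,\qquad B=\lceil1024\ell\rceil,\qquad M=52B\lceil4\ell^2\rceil.$$
Let $n_{\max}$ be the largest power of two not exceeding $\lceil T/N\rceil$. For an exploration scale $\gamma$ and a batch length $n$, define
$$H=C_1L\ell^2\gamma,\qquad \eta=\frac H{512n},\qquad P=\lceil16nJL\rceil,\tag{2}$$
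where $C_1$ is a large absolute constant. These are the budget, the accuracy and the buffer size.

**Architecture** A buffer $S$ is a nonempty sub-multiset of $P$ sampled hypotheses. Its base and heads are
$$\mu_S=\frac1{|S|}\sum_{f\in S}f,\qquad g_m=\frac1{\sqrt P}\sum_{f\in S}Z_{f,m}(f-\mu_S),\quad m\le M,\tag{3}$$
with independent standard Gaussians $Z_{f,m}$. The normalization stays $\sqrt P$ as the buffer shrinks.

**Random Linear Combinations** Given an action set $\mathcal A$, draw $\zeta$ uniformly from the unit sphere of $\mathbb R^M$. Draw $r$ uniformly from the grid $r_0,2r_0,4r_0,\dots$, which ends at its first value that is at least $\gamma$. Compute
$$\tilde f=\mu_S+r\sum_m\zeta_mg_m,\qquad \mathrm{adv}=\max_{\mathcal A}\tilde f-\max_{\mathcal A}\mu_S.$$
Play the maximizer of $\tilde f$ with probability
$$\alpha=\begin{cases}\big(1-\frac{r^2}{\gamma\,\mathrm{adv}}\big)^2&\text{if }\mathrm{adv}>r^2/\gamma,\\ 0&\text{otherwise.}\end{cases}\tag{4}$$
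With the remaining probability, play the maximizer of $\mu_S$. We call this the *policy* of the heads. The *incumbent* is a stored policy that the agent follows while it computes.

---

**Algorithm 1** One stage

1. Draw a buffer $S$ of $P$ independent samples from (1).
2. Repeat $J$ times:
   - **Build.** Follow the incumbent for $n$ rounds while computing fresh heads (3).
   - **Play a batch.** Follow the policy of the heads until the first $\tau\le n$ with $\sum_{t\le\tau}(u-Y_t)\ge H$, counting $t$ within the batch. If there is no such $\tau$, make this policy the incumbent and return PASS.
   - **Trim.** Follow the incumbent for $n$ rounds while doing the following. With fresh standard Gaussians $w_{t,i}$, compute $s_i(f)=\sum_{t\le\tau}w_{t,i}f(A_t)$ for $i\le\lceil8\ell\rceil$. Remove every $f\in S$ with
     $$\max_i\big|s_i(f)-\operatorname{median}_{f'\in S}s_i(f')\big|>8\sqrt\ell\quad\text{or}\quad\sum_{t\le\tau}(f(A_t)-Y_t)\ge H/2.$$
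     If now $|S|<P/2$, return PROGRESS.
3. Return STALL.

---

**Algorithm 2** Trimmed Ensemble++, halted after $T$ rounds

1. Set $\gamma=r_0\sqrt{n_{\max}}$.
2. Set $u=0$ and choose any incumbent.
3. For each *level* $n=1,2,4,\dots,n_{\max}$:
   - Follow the incumbent for $\lceil3N/\eta^2\rceil$ rounds, and define $\widehat V$ from their action sets. Increase $u$ by $3\eta$.
   - Run up to 1300 *trials*. A trial runs up to $\lceil110N\rceil$ stages. The dataset in (1) consists of the batches from earlier stages of that trial.
   - On PASS, move to the next level.
   - If the band is empty, or all stages of the trial return PROGRESS, decrease $u$ by $\eta$ and begin the next trial.
   - On STALL, or if the trials run out, double $\gamma$ and return to step 2.
4. Follow the incumbent for all remaining rounds.

---

## 5 Theoretical Insight and Regret Analysis

**Problem Setup** Averaged over the heads, $\sum_m\zeta_mg_m$ is a centered Gaussian process $G_S$. Its covariance and variance are
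$$\Sigma_S=\frac1P\sum_{f\in S}(f-\mu_S)^{\otimes2},\qquad v_S(a)=\Sigma_S(a,a)\le\tfrac14.$$
Let $A_S$ be the action selected by rule (4) using $G_S$, a fresh scale $r$ and a fresh $\mathcal A\sim\mathcal D$. Put $z_S=\max_{\mathcal A}\mu_S$, and define
$$U_S=\frac1r\Big(\max_{\mathcal A}(\mu_S+rG_S)-z_S-\frac{r^2}\gamma\Big)_+,\qquad\Phi(S)=\mathbb EU_S^2.$$
The potential $\Phi(S)$ measures the disagreement worth exploring. In expectations involving $A_S$ or $U_S$, all buffers are held fixed.

### 5.1 Key Lemma: Trimming Contracts the Potential

**Lemma 1** (Contraction). *Let $n,L\le T$ and $\gamma\ge r_0\sqrt n$. Write $\varphi(S)=\sqrt{\max\{\Phi(S),1/n\}}$. For every $S'\subseteq S$ with $|S'|\ge P/2$,*
$$\varphi(S')\le\Big(1+\frac1{1000L^2}\Big)\varphi(S).$$
*If also $\Phi(S)\ge4/n$ and $\mathbb E\,v_{S'}(A_S)\le\Phi(S)/(4L)$, then*
$$\varphi(S')\le\Big(1-\frac3{1000L^2}\Big)\varphi(S).$$

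**Significance** The hypothesis concerns only the actions selected *before* trimming. The conclusion concerns a maximum over all actions, including those that were masked. Since $\varphi$ has polynomial range, $O(L^2\ell)$ contractions exhaust it.

**Technical Innovation** We regard the removed hypotheses as independent Gaussian noise added to the survivors. A reverse Poincaré inequality shows that noise with substantial variance at the maximizer must raise the potential. The lemma holds for every $S'$, so it remains valid when trimming depends on the heads.

The next lemma shows that a few heads can deliver the trimming that Lemma 1 requires.

**Lemma 2** (Few heads). *Let $Z$ be a standard Gaussian matrix with $qm$ columns. Let $\zeta_t$ be i.i.d. uniform unit vectors in $\mathbb R^{qm}$, and let $e_t$ be i.i.d. auxiliary variables, all independent. Suppose $h$ takes values in $[0,1]$, and put $p=\mathbb Eh(Z\zeta_1,e_1)$. If $np\ge4q$ and $m\ge4\log^2(1/p)$, then for every $b$,*
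$$\mathbb P\Big(\sum_{t\le n}h(Z\zeta_t,e_t)\le b\Big)\le e^{b-q/26}.$$

### 5.2 Regret Bound for Trimmed Ensemble++

Define the *claimed regret* of a buffer as
$$x(S)=\frac1{|S|}\sum_{f\in S}\mathbb E\big[\max_{\mathcal A}f-f(A_S)\big].$$
The minimax benchmark enters only through the following lemma.

**Lemma 3** (The potential pays for regret). *Suppose $|S|\ge P/2$ and $V(f)\in[u-2\eta,u+\eta]$ for all $f\in S$. If $\gamma\ge r_0\sqrt n$ and $\gamma>64R^\star(n)$, then for an absolute constant $C_0$,*
$$x(S)\le3\eta+2\gamma/n+C_0\,\gamma\log(\gamma)\,\Phi(S).$$

**Theorem 1.** *Under Assumption 1 and with the oracles of Section 2, there is an absolute constant $C$ such that for all $T\ge3$, Algorithm 2 satisfies*
$$\mathbb ER(T)\le CL^3\ell^4\Big(N R^\star(\lceil T/N\rceil)+L^2\sqrt{NT}\Big).$$
*Each policy has $M=O(\ell^3)$ heads. Each round takes at most two argmax calls and $O(L^3\ell)$ sampler calls. If hypotheses are coefficient vectors for $D$ known features, the remaining computation takes $O(DL^3\ell^4)$ arithmetic operations and scalar random draws per round.*

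**Implications.** If $R^\star(n)\le Qn^\beta$ with $Q\ge1$ and $\beta\in[1/2,1]$, the regret is $\tilde O(QN^{1-\beta}T^\beta)$, where $\tilde O$ hides powers of $\log(KT)$. The agent needs to know neither $Q$ nor $\beta$. If learning has a one-time cost, so that $R^\star(n)\le Q+\sqrt n$, the regret is $\tilde O(NQ+\sqrt{NT})$.

Table 1: Ensemble guarantees, with logarithms omitted from the regret.

| Method | Reward class | Heads | Regret |
|---|---|---|---|
| Li et al. (2024) | linear | $d\log T$ | $d\sqrt T$ (finite sets), $d^{3/2}\sqrt T$ |
| Janz et al. (2026) | linear | $d\log T$ | $d^{3/2}\sqrt T$ |
| Hwang & Oh (2026) | linear | $d\log d+d\log\log T$ | $d\sqrt T$ (finite sets), $d^{3/2}\sqrt T$ |
| Theorem 1 (i.i.d. finite sets, sampler) | any finite class | $\log^3T$ | $NR^\star(\lceil T/N\rceil)+\sqrt{NT}$ |

**Remark 1** (Efficiency). The class may be any finite subset of the span of the features, such as a set of sparse or low-rank models. The number $D$ affects the arithmetic cost but enters neither the regret bound nor the number of heads. The buffer holds $\tilde O(\lceil T/N\rceil)$ hypotheses.

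**Remark 2** (Scope). The linear methods in Table 1 need no sampler and allow infinite action sets. Ensemble++ also allows action sets that are not i.i.d. Theorem 1 does not subsume those guarantees.

## 6 Conclusion and Future Work

For finite realizable classes with i.i.d. action sets, random combinations of polylogarithmically many heads attain the minimax regret up to a factor $\tilde O(N)$ and an additive $\tilde O(\sqrt{NT})$. Given a restricted posterior sampler, greedy maximization is the only planning they require.

**Future Directions** The sampler can be expensive, and it remains open whether gradient-trained heads can replace it. We also do not know whether the factor $N$ is necessary with these oracles, or whether the result extends to adversarial action sets. The constants and logarithmic powers are large, and we make no empirical claims.

# Appendix

## A Additional Related Work

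Janz et al. (2026) show that standard linear ensemble sampling can have linear regret with at most $d/2$ members. Their bound does not apply to our agent, which rebuilds its heads. Hwang & Oh (2026) also refresh their ensemble, using changes in the Gram matrix as the trigger.

The closest statistical results are those of Foster et al. (2021; 2023). They bound minimax regret above and below by decision-estimation coefficients, and their algorithms solve min–max programs over the class. Our proof of Lemma 3 uses their idea of running an agent on a reference model, which may be a mixture. Our contribution is to compete with the minimax agent using sampling and greedy maximization alone.

Optimistic information-directed sampling (Neu et al., 2024) optimizes a regret–information trade-off under the feel-good posterior of Zhang (2022). The band in (1) serves the same purpose as the feel-good term. Zhu et al. (2022) handle large action spaces through a linear optimization oracle, with regret depending on the dimension of the action features. Qin & Zhang (2026) need only $O(\log T)$ offline regression calls, a weaker oracle than our sampler. They solve a design problem for each context, and their bound involves a coverage-based coefficient.

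Lemma 4 below is related to anti-concentration and variance lower bounds for Gaussian maxima (Chernozhukov et al., 2015; Giessing, 2023). Lemma 2 follows the idea of Klartag & Regev (2011) that hypercontractivity makes random subspaces good samplers. The counting argument in Appendix E.1 is an Occam bound (Blumer et al., 1987).

## B Technical Details for Lemma 1

Put $\omega=4Ke^{-L/4}=1/(5T^2)$. If $W$ is the maximum of at most $K$ standard Gaussians, a union bound and Cauchy–Schwarz give
$$\mathbb E\big[W^2\mathbf 1\{W>\sqrt L\}\big]\le K\sqrt3\,e^{-L/4}\le\omega/2.\tag{5}$$
For $\xi_1\sim\mathcal N(0,1)$, we also use the numerical bounds $\mathbb E(\xi_1-\frac14)_+^2\ge\frac14$ and $\mathbb E(\xi_1-1)_+^2\ge\frac1{16}$.

### B.1 A Reverse Poincaré Inequality

**Lemma 4.** *Let $\xi$ be a standard Gaussian vector. Let $F(\xi)$ be the maximum of zero and at most $K$ affine functions, each with intercept at most 1 and slope of norm at most 1. Then*
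$$\mathbb E\|\nabla F\|^2\le L\,\mathbb EF^2+2\omega.$$

*Proof.* Along a line parallel to coordinate $i$, the function $F\partial_iF$ is piecewise affine with slope $(\partial_iF)^2$. Its jumps are nonnegative, because $F$ is convex and nonnegative. Gaussian integration by parts in each coordinate gives
$$\mathbb E\|\nabla F\|^2\le\mathbb E[F\langle\nabla F,\xi\rangle].$$
If all slopes vanish, there is nothing to prove. Otherwise, let $W$ be the maximum of $\langle c,\xi\rangle/\|c\|$ over the nonzero slopes $c$.

When $W\le\sqrt L$, the integrand on the right is at most $\sqrt LF\|\nabla F\|\le\frac L2F^2+\frac12\|\nabla F\|^2$. When $W>\sqrt L$, it is at most $(1+W)W\le2W^2$. Apply (5) and rearrange. ∎

### B.2 Proof of Lemma 1

**Splitting the process.** The difference $\Sigma_S-\Sigma_{S'}$ is positive semidefinite. Indeed, for nonempty $S^\circ=S\setminus S'$,
$$P(\Sigma_S-\Sigma_{S'})=\sum_{f\in S^\circ}(f-\mu_{S^\circ})^{\otimes2}+\frac{|S'||S^\circ|}{|S|}(\mu_{S^\circ}-\mu_{S'})^{\otimes2}.$$
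We may therefore write $G_S=G_{S'}+G^\circ$ with independent summands, where $G^\circ$ has variance $v^\circ=v_S-v_{S'}$.

The mean shift is $\delta=\mu_S-\mu_{S'}=\frac{|S^\circ|}{|S|}(\mu_{S^\circ}-\mu_{S'})$. The last term of the display gives
$$\delta(a)^2\le\Big(\frac P{|S'|}-\frac P{|S|}\Big)v^\circ(a)\le v^\circ(a).\tag{6}$$
If $S'=S$, take $G^\circ=\delta=0$.

**The removed noise raises the potential.** Condition on $\mathcal A$, $r$ and $G_{S'}$, and write $\mathbb E^\circ$ for expectation over $G^\circ$. Set
$$X(a)=G_{S'}(a)+\frac{\mu_{S'}(a)-z_S}r-\frac r\gamma.$$
Add a dummy action at which $X$, $\delta$ and $G^\circ$ vanish. Then $U_S=\max(X+\delta/r+G^\circ)$.

Let $a_0$ maximize $X$, and define
$$y=X(a_0)\ge0,\qquad s^2=v^\circ(a_0),\qquad w=\frac{\delta(a_0)}r+G^\circ(a_0),\qquad\Gamma=\mathbb E^\circ(U_S-y)^2.$$
We have $U_S-y\ge w$, and (6) gives $|\mathbb E^\circ w|\le s/r\le s/4$. Hence $\Gamma\ge\mathbb E^\circ w_+^2\ge s^2/4$. Using $2ys/r\le8y^2/r^2+s^2/8$, we obtain
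$$\mathbb E^\circ U_S^2\ge y^2-\frac{2ys}r+\Gamma\ge\Big(1-\frac8{r_0^2}\Big)y^2+\frac\Gamma2.\tag{7}$$

**The gain controls the removed variance.** Write $G^\circ(a)=\langle c_a,\xi\rangle$, where $\|c_a\|\le1/2$. The function $F=U_S-y-w$ satisfies the hypotheses of Lemma 4, with slopes $c_a-c_{a_0}$. Moreover,
$$\mathbb E^\circ F^2\le2\Gamma+\tfrac{17}8s^2\le11\Gamma.$$
Let $\tilde A$ maximize $\mu_S+rG_S$. On $\{U_S>0\}$, we have $\nabla F=c_{\tilde A}-c_{a_0}$ almost surely. Therefore
$$\mathbb E^\circ\big[v^\circ(\tilde A)\mathbf 1\{U_S>0\}\big]\le2s^2+2\mathbb E^\circ\|\nabla F\|^2\le30L\Gamma+4\omega.\tag{8}$$

By (4), $U_S^2=\alpha\,\mathrm{adv}^2/r^2$. When $\alpha>0$, we have $0<\mathrm{adv}\le rG_S(\tilde A)$. Let $W$ be the maximum of $G_S(a)/\sqrt{v_S(a)}$ over actions of positive variance, or zero if there are none. Then
$$U_S^2\le\alpha Lv_S(\tilde A)+W^2\mathbf 1\{W>\sqrt L\}.\tag{9}$$
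In particular, $\Phi(S)\le L$.

The action $\tilde A$ is played with probability $\alpha$, so $\mathbb E[\alpha v_{S'}(\tilde A)]\le\mathbb Ev_{S'}(A_S)$. Combining this with (5), (8) and (9) gives
$$\Phi(S)\le L\,\mathbb Ev_{S'}(A_S)+30L^2\,\mathbb E\Gamma+5L\omega.\tag{10}$$

**The baseline moves little.** Let $\bar a$ maximize $\mu_S$, and put $\sigma^2=v_S(\bar a)$. By (6), $z_S-z_{S'}\le\delta(\bar a)\le\sigma$. Hence $U_{S'}\le y+\sigma/r$.

If $\sigma\ge r/\gamma$, then $U_S\ge(G_S(\bar a)-\sigma)_+$, so $\mathbb E[U_S^2\mid\mathcal A,r]\ge\sigma^2/16$. In all cases, therefore,
$$\frac\sigma r\le\frac1\gamma+\frac4{r_0}\sqrt{\mathbb E[U_S^2\mid\mathcal A,r]}.$$
Now use Minkowski's inequality and (7), together with $(1-8/r_0^2)^{-1/2}\le1+1/r_0$ and $1/\gamma\le\varphi(S)/r_0$. This gives
$$\sqrt{\Phi(S')}\le\sqrt{\Phi(S)-\tfrac12\mathbb E\Gamma}+\frac6{r_0}\varphi(S).\tag{11}$$
Since $6/r_0=1/(1000L^2)$, the first claim follows.

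Under the additional hypotheses, $5L\omega\le1/n\le\Phi(S)/4$. Thus (10) gives $\mathbb E\Gamma\ge\Phi(S)/(60L^2)$, and (11) gives
$$\sqrt{\Phi(S')}\le\Big(1-\frac1{240L^2}+\frac1{1000L^2}\Big)\varphi(S)\le\Big(1-\frac3{1000L^2}\Big)\varphi(S).$$
Since also $n^{-1/2}\le\varphi(S)/2$, the second claim follows. ∎

## C Technical Details for Lemma 2

We use two-function Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11). If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then
$$\mathbb E[h_1(X)h_2(X')]\le\|h_1\|_{1+|\varrho|}\|h_2\|_{1+|\varrho|}.$$
Negative $\varrho$ reduces to positive $\varrho$ by reflection.

Let $\bar h(x)=\mathbb Eh(x,e_1)$. For a matrix $Q$, let $p_Q=\mathbb E_\zeta\bar h(Q\zeta)$, where $\zeta$ is a uniform unit vector of the appropriate dimension.

**One block.** Let $Q$ be a standard Gaussian matrix with $m$ columns. Then $\mathbb Ep_Q=p$. Given independent unit vectors $\zeta,\zeta'$, the vectors $Q\zeta,Q\zeta'$ have correlation $\varrho=\langle\zeta,\zeta'\rangle$. A coordinate of a uniform unit vector satisfies $\mathbb Ee^{\lambda\varrho}\le e^{\lambda^2/(2m)}$. Since $0\le\bar h\le1$,
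$$\mathbb Ep_Q^2\le\mathbb Ep^{2/(1+|\varrho|)}\le p^2\,\mathbb Ee^{2|\varrho|\log(1/p)}\le2p^2e^{2\log^2(1/p)/m}\le4p^2.$$
The Paley–Zygmund inequality gives $\mathbb P(p_Q\ge p/2)\ge1/16$.

**All blocks.** Let $O$ be an independent Haar orthogonal matrix, and split $ZO$ into blocks $Q_1,\dots,Q_q$ of $m$ columns. These blocks are independent standard Gaussian matrices, and $p_Z=\mathbb E_O\big[\frac1q\sum_jp_{Q_j}\big]$.

Given $Z$, the rounds are independent. Using $e^{-h}\le1-h/2$ and then Jensen's inequality,
$$\mathbb Ee^{-\sum_th(Z\zeta_t,e_t)}\le\mathbb Ee^{-np_Z/2}\le\big(\mathbb Ee^{-np_Q/(2q)}\big)^q\le\Big(1-\frac{1-e^{-1}}{16}\Big)^q\le e^{-q/26}.$$
Markov's inequality completes the proof. ∎

## D Technical Details for Lemma 3

Drop the subscript $S$, and write $U_r$ and $\mathrm{adv}_r$ to indicate the scale. Define
$$\operatorname{gap}(a)=z-\mu(a),\qquad b=u-2\eta-\mathbb Ez,\qquad\Theta=\mathbb E\max_{a\in\mathcal A}\Big(v(a)-\frac{\operatorname{gap}(a)}\gamma\Big)\ge0.$$
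The bounds on $V$ imply $b\le V(f)-\mathbb Ez\le1$ for every $f\in S$. They also give
$$x(S)\le3\eta+b+\mathbb E\operatorname{gap}(A_S).\tag{12}$$

**The cost of exploration.** Put $\vartheta=r^2/\gamma$, so that $\alpha=(rU_r)^2/(rU_r+\vartheta)^2$. This is at most both $rU_r/(4\vartheta)$ and $(rU_r/\vartheta)^2$.

On $\{U_r>0\}$, evaluate $\mu+2rG$ at the scale-$r$ maximizer $\tilde A$:
$$2rU_{2r}+4\vartheta\ge\mathrm{adv}_{2r}\ge2\,\mathrm{adv}_r+\operatorname{gap}(\tilde A)\ge2\vartheta+\operatorname{gap}(\tilde A).$$
Consequently,
$$\alpha\operatorname{gap}(\tilde A)\le\gamma\big(\tfrac12U_rU_{2r}+2U_r^2\big)\le\gamma\big(\tfrac14U_{2r}^2+\tfrac94U_r^2\big).$$
At the largest scale, $\operatorname{gap}\le1\le\vartheta$, so the bound $\gamma U_r^2$ holds directly. Averaging over the grid gives
$$\mathbb E\operatorname{gap}(A_S)\le3\gamma\Phi.\tag{13}$$

**Informative actions contribute to the potential.** Fix $\mathcal A$ and an action $a$ attaining the maximum in $\Theta$. Put $\sigma^2=v(a)$. The maximum is nonnegative, so $\operatorname{gap}(a)\le\gamma\sigma^2$.

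If $\sigma<r_0/\gamma$, then $\sigma^2\le1/n$. Otherwise, the grid contains some $r\in[\gamma\sigma,2\gamma\sigma]$. At that scale, $U_r\ge(G(a)-3\sigma)_+$, whose second moment is a positive absolute constant times $\sigma^2$. The grid has at most $\log_2\gamma$ points, so
$$\Theta\le1/n+O(\log\gamma)\,\Phi.\tag{14}$$

**Small minimax regret forces informative actions to exist.** We claim that
$$b\le\gamma/n+\gamma\Theta.\tag{15}$$
Suppose not, and fix any agent. Run it with mean reward $\mu$ and standard Gaussian noise, and draw $f$ uniformly from $S$ independently of the run. Call this the reference experiment.

Let $\tau$ be the first time that $\sum_{t\le\tau}(b+\operatorname{gap}(A_t))\ge\gamma/16$. Since $b>\gamma/n$, we have $\tau\le n$. Each summand is at most 2, and $\Theta\le b/\gamma$. Wald's identity therefore gives
$$\mathbb E\sum_{t\le\tau}v(A_t)\le\mathbb E\sum_{t\le\tau}\Big(\Theta+\frac{\operatorname{gap}(A_t)}\gamma\Big)\le\frac{\gamma/16+2}\gamma\le\frac18.$$
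As $|S|\ge P/2$, it follows that
$$\mathbb E\sum_{t\le\tau}(f-\mu)^2(A_t)\le\tfrac14.\tag{16}$$

Let $z_t=\max_{\mathcal A_t}\mu$, and let $\chi_t=(\max_{\mathcal A_t}f-z_t)-(V(f)-\mathbb Ez)$. Given $f$, the $\chi_t$ are i.i.d. and centered, with variance at most 1. The regret measured under $f$ satisfies
$$\sum_{t\le\tau}\big(\max_{\mathcal A_t}f-f(A_t)\big)\ge\frac\gamma{16}+\sum_{t\le\tau}\chi_t-\sum_{t\le\tau}(f-\mu)(A_t).$$
By (16) and Cauchy–Schwarz, the two sums on the right have total expected absolute value at most $2\sqrt n$. This regret is thus at least $\gamma/32$ with probability at least $1-64\sqrt n/\gamma\ge3/4$.

Now let the sampled $f$ generate the rewards. The KL divergence from the reference experiment to this one, through time $\tau$, is half the left side of (16). By Pinsker's inequality, the same event still has probability at least $1/2$.

Every agent therefore has average regret at least $\gamma/64$ within $n$ rounds. This contradicts $\gamma>64R^\star(n)$ and proves (15). Combining (12)–(15) proves the lemma. ∎

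## E Technical Details in Regret Analysis

The regret bound is trivial unless $T$ exceeds a large absolute constant, $N\le T$, and $L^5\ell^4\le\sqrt T$. We assume these conditions. They imply $n,L\le T$, $P\le T^2$, and
$$\bar\gamma:=\max\{r_0\sqrt{n_{\max}},\,128R^\star(n_{\max})\}\le T^2.$$

### E.1 The Good Event

For the analysis, extend every batch to $n$ rounds under the same policy. At most $T$ batches, stages and levels begin within the horizon, and the same holds for trials with a nonempty band. Each property below fails with conditional probability $O(T^{-3})$ per occurrence. They therefore hold together with probability $1-O(T^{-2})$.

**(a) Values.** At each level, $|\widehat V(f)-V(f)|\le\eta$ for all $f\in\mathcal F$. This follows from Hoeffding's inequality. Every buffer member then has $V(f)\in[u-2\eta,u+\eta]$.

**(b) Sums.** In each batch, all partial sums of the following sequences are at most $H/8$ in absolute value:

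- $\varepsilon_t$;
- $\max_{\mathcal A_t}f-V(f)$, for each $f\in S\cup\{f^*\}$;
- $f^*(A_t)-\bar V$, where $\bar V$ is the mean reward of the batch's policy given its heads.

By the maximal sub-Gaussian inequality, each sequence fails with probability at most $2e^{-H^2/(128n)}\le T^{-6}$.

**(c) Sketches.** In each trimming step, write $d(f,f')=\sum_{t\le\tau}(f-f')^2(A_t)$. For all $f,f'\in S$:

- if $d(f,f^*)\le1$, then $|s_i(f)-s_i(f^*)|\le4\sqrt\ell$ for all $i$;
- if $d(f,f')>B$, then $|s_i(f)-s_i(f')|>16\sqrt\ell$ for some $i$.

Given the batch, each difference is Gaussian with variance $d$, independently over $i$. The two failure probabilities are at most $2P\lceil8\ell\rceil T^{-8}$ and $P^2(0.39)^{8\ell}$.

**(d) Generalization.** Call $f$ *far* in a stage if $\sum(f-f^*)^2(A_t)>1$, summing over that stage's played batch rounds. If at least $P/2$ of the original buffer members are far, then far hypotheses have $\rho$-mass at least $1/4$.

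To see this, draw the action sets in advance, indexed by batch and position, and condition on them. There are at most $(K+1)^{nJ}\le e^{nJL}$ possible lists of played actions, and each determines the far set. A fixed set of mass below $1/4$ contains half the buffer with probability at most $e^{-P/8}$. The union bound is at most $e^{-nJL}$.

**(e) Likelihoods.** For stage $j$ of a trial, with sampling distribution $\rho_j$, define
$$\Lambda_j=\mathbb E_{f\sim\rho_j}\exp\Big(\tfrac12\sum\varepsilon_t(f-f^*)(A_t)-\tfrac18\sum(f-f^*)^2(A_t)\Big),$$
where the sums run over its played batch rounds. The partial products of the $\Lambda_j$ form a nonnegative supermartingale. We require them to stay below $T^3$, which Ville's inequality permits.

**(f) Lucky batches.** For a batch with buffer $S$, put
$$n_*=\Big\lfloor\frac H{64\max\{x(S),8\eta\}}\Big\rfloor\in[1,n].$$
Call the batch *lucky* if both of the following hold:

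1. $\frac1{|S|}\sum_{f\in S}\sum_{t\le n_*}(\max_{\mathcal A_t}f-f(A_t))\le H/8$.
2. Every pair $f,f'\in S$ with $\mathbb E(f-f')^2(A_S)\ge208B/n_*$ satisfies $\sum_{t\le n_*}(f-f')^2(A_t)>B$.

The first condition has probability at least $7/8$ by Markov's inequality. The second fails with probability at most $P^2e^{-B}\le1/8$, by Lemma 2 with $q=52B$ and $m=\lceil4\ell^2\rceil$.

We require that every stage with $J$ batches have more than $J/2$ lucky ones. By the Azuma–Hoeffding inequality, this fails with probability at most $e^{-J/8}$.

From now on, we work on the intersection of these events.

### E.2 Every Run Is Safe

**Lemma 5.** *A trial whose band contains $f^*$ cannot have all its $\lceil110N\rceil$ stages return PROGRESS.*

*Proof.* Suppose more than $P/2$ members of a stage's buffer are not far. We show by induction over its batches that none of them is removed.

They form a majority of the current buffer. By (c), their sketches are within $4\sqrt\ell$ of those of $f^*$, and hence so are the medians. They therefore pass the first trimming test. By (b), they also satisfy $\sum_{t\le\tau}(f(A_t)-Y_t)\le\sqrt n+H/8<H/2$, so they pass the second.

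Thus PROGRESS implies that at least half the buffer is far. By (d), the far set has $\rho_j$-mass at least $1/4$.

Let $\mathcal W_j$ be the normalizer of (1) at stage $j$, divided by the unnormalized weight of $f^*$. Then $\mathcal W_1\le|\mathcal F|$ and $\mathcal W_j\ge1$. For a stage that returns PROGRESS, Cauchy–Schwarz gives
$$\Big(\frac{\mathcal W_{j+1}}{\mathcal W_j}\Big)^2\le\Lambda_j\,\mathbb E_{\rho_j}e^{-\frac18\sum(f-f^*)^2(A_t)}\le\Lambda_j\Big(1-\frac{1-e^{-1/8}}4\Big)\le\Lambda_je^{-1/35}.$$
After $I$ such stages, (e) yields $|\mathcal F|^{-2}\le T^3e^{-I/35}$. Hence $I\le105N$. ∎

We next show that $u\ge\widehat V(f^*)$ in every trial. This holds at the start of the first level, where $u=3\eta\ge1$. Lemma 5 preserves it whenever $u$ is decreased. At a new level, $\eta$ halves and $\widehat V(f^*)$ changes by at most $3\eta$, which the increase in $u$ covers. In particular, $u\ge V(f^*)-\eta$.

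If a batch passes, (b) gives $n(u-\bar V)\le5H/4$. Since $\bar V\le V(f^*)$,
$$V(f^*)-\bar V\le641\eta,\qquad u-V(f^*)\le640\eta.\tag{17}$$
At the start of the next level, with its smaller $\eta$, we thus have $u-\widehat V(f^*)\le1284\eta$. That level uses at most 1285 trials, and the first level uses at most four. The trials therefore never run out.

### E.3 A Sufficient Budget Never Stalls

**Lemma 6.** *If $64R^\star(n_{\max})<\gamma\le\bar\gamma$, no stage returns STALL.*

*Proof.* Consider a lucky batch in a stage that returns STALL. The batch does not pass, so it reaches its budget at some $\tau\le n$.

Suppose first that $\tau\le n_*$. By condition 1 of (f), more than half of $S$ has total claimed regret at most $H/4$ through time $\tau$. For those $f$, properties (a) and (b) give
$$\sum_{t\le\tau}(u-f(A_t))\le2\eta n+H/8+H/4<H/2.$$
Since $\sum_{t\le\tau}(u-Y_t)\ge H$, they are all removed. The stage would then return PROGRESS, a contradiction.

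Hence $n_*<\tau\le n$. This forces $x:=x(S)>8\eta=H/(64n)$, and then $n_*\ge H/(128x)$.

For large $C_1$, we have $2\gamma/n\le\eta$. Also $\log\gamma\le2\ell$. Lemma 3 therefore gives
$$\Phi(S)\ge\frac x{4C_0\gamma\ell}=\frac{C_1L\ell\,x}{4C_0H}.\tag{18}$$
Let $S'$ be the trimmed buffer. By (c), every pair in $S'$ has $d(f,f')\le B$. Condition 2 of (f) then gives $\mathbb E(f-f')^2(A_S)<208B/n_*$. A variance is half the average squared pairwise difference, so
$$\mathbb Ev_{S'}(A_S)\le\frac{104B}{n_*}\le\frac{13312\,Bx}H.\tag{19}$$
Since $B=O(\ell)$, a sufficiently large absolute $C_1$ makes (18) and (19) imply both additional hypotheses of Lemma 1.

Every lucky batch therefore multiplies $\varphi$ by at most $1-3/(1000L^2)$. Every other batch multiplies it by at most $1+1/(1000L^2)$. By (f), the product over the stage is at most $e^{-J/(1000L^2)}\le T^{-2}$. This is impossible, because $T^{-1/2}\le\varphi\le\sqrt L\le T^{1/2}$. ∎

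### E.4 Proof of Theorem 1

**Regret.** Fix a value of $\gamma$. Before the last round of a batch, its observed shortfall is below $H$. By (b) and $u\ge V(f^*)-\eta$, the regret of the batch is at most
$$1+H+n\eta+H/4\le2H.$$

Whether a round follows the incumbent is decided before its action set is drawn. In expectation, we may therefore charge it $V(f^*)$ minus the incumbent's mean reward. This charge is at most $\min\{1,1282\eta\}$, by (17) after the first level and trivially in the first. Consequently:

- the at most $2n$ incumbent rounds around a batch cost $O(H)$;
- the rounds defining $\widehat V$ cost $O(1+N/\eta)=O(NH)$ per level, since $n\le H^2$;
- the final step costs $O(TH/n_{\max})=O(NH)$.

There are $O(\ell)$ levels, each with $O(NJ)$ batches. The total cost for this $\gamma$ is
$$O(\ell NJH)=O(NL^3\ell^4\gamma).$$
By Lemma 6, $\gamma$ never exceeds $\bar\gamma$. Its values double, so they sum to at most $2\bar\gamma$. Finally,
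$$N\bar\gamma=O\big(NR^\star(\lceil T/N\rceil)+L^2\sqrt{NT}\big).$$
The complement of the good event contributes $O(1/T)$. This proves the regret bound.

**Computation.** Forming $\tilde f$ takes $O(DM)$ operations, and rule (4) takes two argmax calls.

For a feature map $\phi$, the trimming statistics are inner products with the vectors $\sum_tw_{t,i}\phi(A_t)$ and $\sum_t\phi(A_t)$. Computing these vectors, the inner products and the medians takes $O(PD\ell)$ operations. Building heads takes $O(PDM)$ operations, and drawing a buffer takes $P$ sampler calls.

Each of these tasks is spread over $n$ incumbent rounds, with the buffer drawn during the first Build step of its stage. Since $P/n=O(L^3\ell)$ and $M=O(\ell^3)$, the stated costs follow. ∎

### E.5 Proof of Proposition 1

Let $k=\lceil\log_2(8T)\rceil$ and $s=T^{-1/4}/4$. Index the hypotheses by $i\in\{0,1\}^k$, and use standard Gaussian noise. There are two kinds of action:

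- a *guess* $j\in\{0,1\}^k$, with $f_i(j)=\frac12+\frac12\mathbf 1\{i=j\}$;
- a *probe* $c\in\{1,\dots,k\}$, with $f_i(c)=s\,i_c$.

For part 1, play each probe $\lceil8\log(kT)/s^2\rceil$ times. This identifies $i$ with probability at least $1-1/T$. Playing the resulting guess thereafter gives regret $O(\sqrt T\log^2T)$.

For part 2, every convex combination of hypotheses prefers any guess to any probe, so the agent plays only guesses. Consider the reference model in which every guess has mean $1/2$, and let $T_i$ count the plays of guess $i$. The KL divergence from the reference to model $i$ is $\mathbb E_{\rm ref}T_i/8$, whose average over $i$ is at most $1/64$. Pinsker's inequality gives
$$2^{-k}\sum_i\mathbb E_iT_i\le T2^{-k}+T/\sqrt{128}\le T/2.$$
Every wrong guess costs $1/2$, so the average regret is at least $T/4$.

For part 3, under the uniform prior every action has expected regret at least $1/4$. Its mean reward has variance at most $\max\{s^2,2^{-k}\}\le T^{-1/2}$. The ratio is therefore at least $\sqrt T/16$. ∎
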